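\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
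\DeclareMathOperator{\sign}{sign}

\title{Sharp Norm-Based Generalization Bounds for\\ Adversarially Robust ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with small weights generalizes at the rate $n^{-1/2}$, however wide it is. It has been open whether such size-independent guarantees survive adversarial perturbations: under the same norm constraints, the known vanishing bounds for the exact adversarial loss grow polynomially with the width or the input dimension. We settle this question for ReLU networks of any fixed depth and $\ell_p$ perturbations of small radius $\epsilon$, where $2\le p\le\infty$. In high dimension, and up to logarithmic factors, the adversarial Rademacher complexity equals $n^{-1/2}+\epsilon^{p/(p+2)}n^{-1/(p+2)}$. For $\ell_2$ perturbations a size-independent bound therefore exists, but its best rate is $n^{-1/4}$. For $\ell_\infty$ perturbations none exists, and the required sample size rises from logarithmic to nearly linear in the dimension. The upper bound extends to networks the fact that an adversary shifts all margins of a linear classifier by the same amount. The lower bound uses a two-layer network that checks the perturbation as a probabilistically checkable proof.
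\end{abstract}

\section{Introduction}

Neural networks often have more parameters than training examples, so their accuracy cannot be explained by counting parameters. A classical alternative is to measure the size of the weights. If a network $f$ of bounded norm classifies $n$ examples with margin $\gamma$, then its standard risk
\begin{align*}
\PP_{(\xb,y)\sim\cD}\big[yf(\xb)\le 0\big]
\end{align*}
is small once $n$ is a large multiple of $\gamma^{-2}$, up to at most a logarithm of the input dimension \citep{bartlett98,neyshabur15,golowich18}. The width plays no role. These results follow from size-independent bounds of order $n^{-1/2}$ on the Rademacher complexity.

Networks are also vulnerable to small perturbations of their inputs \citep{szegedy14,goodfellow15}, which leads to the adversarial risk
\begin{align*}
\PP_{(\xb,y)\sim\cD}\Big[\min_{\|\ub\|_p\le\epsilon}yf(\xb+\ub)\le 0\Big].
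\end{align*}
Adversarial training \citep{madry18} can make the empirical version of this risk small while the population version stays large \citep{schmidt18,rice20}. Beginning with \citet{khim18} and \citet{yin19}, a line of work has asked whether the norm-based theory controls this gap. Its bounds either replace the inner minimum by a surrogate, or contain a factor that can grow polynomially with the size of the network \citep{awasthi20,mustafa22,xiao22,xiao24}. To our knowledge, it has been open both whether a size-independent bound holds for the exact adversarial loss, and whether the standard rate can be kept.

We answer both questions, starting from an idea in the work of \citet{chen21} on benign overfitting. Against a linear classifier $\btheta$, the adversary lowers the margin of every example by the same number $\epsilon\|\btheta\|_q$, where $1/p+1/q=1$. This common shift cancels when two training losses are compared, which lets those authors carry an analysis of standard training over to adversarial training. For a network, the best perturbation varies with the example. We show that the perturbation set nevertheless matters only through the common shifts that it causes on a small family of linear classifiers built from the first layer. Any other convex set that causes nearly the same shifts can replace it, for all examples at once, and we construct a replacement of low dimension.

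Our contributions are as follows.
\begin{itemize}
\item For $2\le p<\infty$, we bound the adversarial Rademacher complexity of norm-bounded ReLU networks by $\widetilde O(n^{-1/2}+\epsilon^{p/(p+2)}n^{-1/(p+2)})$. The bound concerns the exact adversarial loss and involves neither the width nor the input dimension.
\item We prove a matching lower bound with two layers, also for $p=\infty$. Hence no size-independent bound has the rate $n^{-1/2}$, and for $p=\infty$ no size-independent bound tends to zero.
\item We determine how many examples are needed before every network that fits them with adversarial margin $\gamma$ has small adversarial risk. For $\gamma\ll\epsilon$ and $d\ge\gamma^{-2}$, the standard sample size $\gamma^{-2}$ is multiplied by about $\min\{d,(\epsilon/\gamma)^p\}$.
\end{itemize}

\noindent\textbf{Notation.} Bold letters are vectors, $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$ and $\sign(0)=1$. For a matrix $W$, $|W|$ is its entrywise absolute value. The variables $\xi_i$ are independent uniform signs. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors and the dependence on the depth and on $p$.

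\section{Related Work}

\noindent\textbf{Norm-Based Generalization.} \citet{bartlett98} proved width-independent bounds under $\ell_1$ constraints on the weights. \citet{neyshabur15} treated Frobenius and path norms. \citet{golowich18} reduced the dependence on the depth to its square root, and \citet{barron19} obtained this dependence for path norms. \citet{bartlett17} gave spectrally normalized bounds.

\medskip\noindent\textbf{Adversarial Rademacher Complexity.} Linear classifiers are well understood \citep{khim18,yin19,awasthi20}. For networks, \citet{khim18} and \citet{yin19} analyzed relaxations of the adversarial loss, and \citet{wei20} used a different notion of margin. For the exact loss, the bounds of \citet{awasthi20} for two layers and \citet{xiao22} for any depth contain the square root of the number of parameters. Finite perturbation sets were studied by \citet{attias19}. \citet{mustafa22} discretized the perturbation ball at the cost of a factor $\sqrt d$, and \citet{xiao24} obtained a spectrally normalized bound. Appendix~\ref{app:compare} compares the closest results with ours. Other separations between standard and robust learning are known for a Gaussian model \citep{schmidt18} and for specially constructed VC classes \citep{montasser19}.

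\medskip\noindent\textbf{Benign Overfitting.} \citet{chatterji21} showed that linear classifiers can memorize noisy labels on nearly orthogonal inputs and still generalize. \citet{chen21} extended their analysis to adversarial training, using a closed form of the linear adversarial loss that appears already in \citet{goodfellow15}. Later work treats networks \citep{wang24,zhang26}. These papers study one algorithm on one data model, whereas our bounds concern all networks of small norm and all distributions on the unit ball.

\section{Problem Setting and Preliminaries}

A network of depth $l\ge2$ is a function
\begin{align*}
f(\xb)=W_l\,\sigma\big(W_{l-1}\cdots\sigma(W_1\xb)\big),\qquad \xb\in\RR^d,
\end{align*}
with scalar output and arbitrary finite widths. Let $\wb_j^\top$ be the rows of $W_1$, and let $a_j\ge0$ be the entries of the row vector $|W_l|\cdots|W_2|$. The \emph{path norm} of the network is $\sum_ja_j\|\wb_j\|_q$, where $1/p+1/q=1$. For $L\ge2$, let $\cF$ be the class of networks with depth at most $L$ and path norm at most one.

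This class contains the usual norm-bounded classes. For $p=2$, the path norm is at most the product of the Frobenius norms of the layers. For $p=\infty$, it is at most the product of their largest row $\ell_1$ norms. With two layers, both inequalities become equalities after the hidden units are rescaled. So our upper and lower bounds both apply to these classes.

Since $\sigma$ is $1$-Lipschitz,
\begin{align}\label{eq:lip}
|f(\xb)-f(\xb')|\le\sum_ja_j\big|\wb_j^\top(\xb-\xb')\big|.
\end{align}
In particular, each $f\in\cF$ is $1$-Lipschitz in the $\ell_p$ norm. We define the adversarial margin and the worst-case adversarial Rademacher complexity by
\begin{align*}
\tilde f(\xb,y)=\min_{\|\ub\|_p\le\epsilon}yf(\xb+\ub),\qquad
\Rad_n=\sup_{(\xb_i,y_i)_{i\le n}}\EE\sup_{f\in\cF}\frac1n\sum_{i=1}^n\xi_i\tilde f(\xb_i,y_i),
\end{align*}
where $\|\xb_i\|_p\le1$ and $y_i\in\{\pm1\}$. Let $\cN(\gamma,n)$ be the largest, over such samples, of the number of $\ell_\infty$ balls of radius $\gamma$ needed to cover $\{(\tilde f(\xb_i,y_i))_{i\le n}:f\in\cF\}$.

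\section{Main Results}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $2\le p\le\infty$, $0<\epsilon\le1$ and $n\ge2$, and all inputs satisfy $\|\xb\|_p\le1$.
\end{assumption}

By homogeneity, other bounds on the inputs and on the path norm reduce to this case. Note that $|\tilde f|\le2$ for $f\in\cF$. We put $\bar p=\min\{p,2+\log d\}$ and
\begin{align*}
\rho_n=\epsilon^{\frac p{p+2}}n^{-\frac1{p+2}},\qquad
\Psi_n=\frac1{\sqrt n}+\min\Big\{\rho_n,\sqrt{\frac dn}\Big\},\qquad
D(\gamma)=\frac{1+\min\{d,(\epsilon/\gamma)^p\}}{\gamma^2}.
\end{align*}
For $p=\infty$ we set $\rho_n=\epsilon$, and we read $(\epsilon/\gamma)^p$ as $0$ if $\epsilon\le\gamma$ and as $\infty$ otherwise.

\begin{theorem}[Adversarial Rademacher Complexity]\label{thm:rad}
There are absolute constants $C,\epsilon_0>0$ such that
\begin{align*}
\Rad_n\le C\sqrt{L+\bar p}\;\log^3(2n)\;\Psi_n,
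\end{align*}
and, if $\epsilon\le\epsilon_0$,
\begin{align*}
\Rad_n\ge\frac{\omega\,\Psi_n}{C\log^C(2n)},\qquad\text{where }\ \omega=\begin{cases}1&\text{if }d\ge\rho_n^{-2},\\ \epsilon&\text{otherwise.}\end{cases}
\end{align*}
The lower bound holds already for $L=2$.
\end{theorem}

\begin{remark}
For each fixed $\epsilon\le\epsilon_0$, Theorem~\ref{thm:rad} gives $\Rad_n=\widetilde\Theta(\Psi_n)$ for all $n$ and $d$. When $d\ge\rho_n^{-2}$, the dependence on $\epsilon$ is sharp as well. The Lipschitz property alone bounds $\Rad_n$ by the standard complexity plus $\epsilon$, which does not tend to zero.
\end{remark}

\begin{remark}
For $\epsilon\le\epsilon_0$, the two common threat models give
\begin{align*}
p=2,\ d\ge\sqrt n/\epsilon:&\qquad \Rad_n=\widetilde\Theta\big(n^{-1/2}+\sqrt\epsilon\,n^{-1/4}\big),\\
p=\infty,\ d\ge\epsilon^{-2}:&\qquad \Rad_n=\widetilde\Theta\big(n^{-1/2}+\min\{\epsilon,\sqrt{d/n}\}\big).
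\end{align*}
For linear classifiers with $\|\btheta\|_q\le1$, the common shift adds at most $\epsilon/\sqrt n$ to the standard complexity. The slower rates thus appear with the first hidden layer, and further layers do not change them.
\end{remark}

We next consider networks that fit the training data robustly. Call $f\in\cF$ a \emph{$\gamma$-robust interpolator} if $\tilde f(\xb_i,y_i)\ge\gamma$ for all $i\in[n]$.

\begin{theorem}[Adversarial Risk of Robust Interpolators]\label{thm:risk}
There are absolute constants $C,C',\epsilon_0>0$ such that the following holds for every $\gamma\in(0,1]$.
\begin{itemize}
\item[(a)] For any distribution $\cD$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ over $n$ independent examples, every $\gamma$-robust interpolator has adversarial risk at most
\begin{align*}
\frac Cn\Big((L+\bar p)\,D(\gamma/48)\log^4(2n/\gamma)+\log(2/\delta)\Big).
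\end{align*}
\item[(b)] Let $\epsilon\le\epsilon_0$, $\gamma\le\epsilon/C$ and $d\ge\gamma^{-2}$, and write $D=D(C'\gamma)$. There is a distribution $\cD$ such that every sample of size $n\le D/(C\log^CD)$ has a two-layer $\gamma$-robust interpolator with standard risk $0$ and adversarial risk at least $1/2$.
\end{itemize}
\end{theorem}

\begin{remark}
For $p=2$, in high dimension and with $\gamma\le\epsilon/C$, the critical sample size is $\widetilde\Theta(\epsilon^2/\gamma^4)$. Without perturbations, $O(1/\gamma^2)$ examples suffice. For $p=\infty$ and constant $\epsilon$ and $\gamma$, the critical sample size is $\widetilde\Theta(d)$, while $O(\log d)$ examples suffice without perturbations. Robust overfitting can therefore persist exponentially longer than standard overfitting in the same class and at the same margin.
\end{remark}

\begin{remark}
The lower bounds limit every guarantee that is based on the norm and the adversarial margin alone. They do not say that a particular algorithm finds the bad network, or that all learners fail. Indeed, the distribution in part (b) has constant labels and is robustly classified by a linear function.
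\end{remark}

\section{Proof Outline of the Main Results}

The proofs have three steps. The lemmas are proved in Appendix~\ref{app:lemmas}.

\medskip\noindent\textbf{Reduction to common shifts.} For a nonempty compact convex set $\cA\subset\RR^d$, let $s_\cA(\btheta)=\max_{\ub\in\cA}\btheta^\top\ub$. When $\cA$ is symmetric, this is the amount by which perturbations in $\cA$ lower every margin of the linear classifier $\btheta$. For the $\ell_p$ ball of radius $\epsilon$ it equals $\epsilon\|\btheta\|_q$. To a network $f$ we attach the family of linear classifiers
\begin{align*}
\Theta_f=\Big\{\sum_j\phi_ja_j\wb_j:\ |\phi_j|\le1\text{ for all }j\Big\}.
\end{align*}

\begin{lemma}\label{lem:shift}
For all nonempty compact convex sets $\cA,\cA'$ and all $(\xb,y)$,
\begin{align*}
\Big|\min_{\ub\in\cA}yf(\xb+\ub)-\min_{\ub\in\cA'}yf(\xb+\ub)\Big|\le\max_{\btheta\in\Theta_f}\big|s_\cA(\btheta)-s_{\cA'}(\btheta)\big|.
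\end{align*}
\end{lemma}

The right side does not involve the example. It remains to match the shifts on $\Theta_f$, which can be done with a linear image of a low-dimensional cube.

\begin{lemma}\label{lem:cube}
Let $p<\infty$. For every $f\in\cF$ and every integer $k\ge1$ there is $U\in\RR^{d\times k}$ such that $\sum_ja_j\|U^\top\wb_j\|_1\le3$ and, for all $(\xb,y)$,
\begin{align*}
\Big|\tilde f(\xb,y)-\min_{\tb\in[-1,1]^k}yf(\xb+\epsilon U\tb)\Big|\le12\,\epsilon\,k^{-1/p}.
\end{align*}
\end{lemma}

\noindent\textbf{Covering the adversarial margins.} The matrix $U$ depends on $f$, but it can be absorbed into the first layer. The adversary then controls $k$ extra inputs, which range over the same cube for every network. Let $\cG_k$ be the class of networks on inputs $(\xb,\tb)\in\RR^d\times\RR^k$ with depth at most $L$ and path norm at most one, where a first-layer row $(\wb,\wb')$ is measured by $\|\wb\|_q+\|\wb'\|_1$.

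\begin{lemma}\label{lem:standard}
For any $m$ points with $\|\xb_i\|_p\le1$ and $\|\tb_i\|_\infty\le1$,
\begin{align*}
\EE\sup_{G\in\cG_k}\sum_{i=1}^m\xi_iG(\xb_i,\tb_i)\le C\sqrt{\big(L+\bar p+\log(2k)\big)m}.
\end{align*}
\end{lemma}

Discretizing the cube multiplies the number of points by a factor exponential in $k$. The metric entropy grows almost linearly in the logarithm of the number of points, so this costs a factor of about $k$.

\begin{lemma}\label{lem:cover}
For $\gamma\in(0,1]$, we have $\log\cN(\gamma,n)\le C(L+\bar p)\,D(\gamma/48)\log^4(2n/\gamma)$.
\end{lemma}

\noindent\textbf{Perturbations as certificates.} The last lemma shows that this factor cannot be avoided. A linear unit can memorize $v$ labels on orthogonal inputs with margin $v^{-1/2}$, and a perturbation can carry $K$ bits of amplitude $\epsilon K^{-1/p}$. We make these two capacities multiply.

\begin{lemma}\label{lem:shatter}
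There are absolute constants $\epsilon_0,c_0\in(0,1/2]$ and $C_0,K_0\ge4$ with the following property. Let $\epsilon\le\epsilon_0$, let $v\ge1$ be a power of two, and let $K\ge K_0$ be an integer with $1+v+K\le d$. Put $\gamma_*=c_0\min\{v^{-1/2},\epsilon K^{-1/p}\}$. Then there are $N\ge vK/\log^{C_0}K$ points $\xb_i$ in the unit $\ell_p$ ball such that, for every $S\subseteq[N]$, some two-layer $f\in\cF$ satisfies
\begin{align*}
f(\xb_i)\ge\gamma_*\ \ (i\in[N]),\qquad \tilde f(\xb_i,1)\le-\gamma_*\ \ (i\in S),\qquad \tilde f(\xb_i,1)\ge\gamma_*\ \ (i\notin S).
\end{align*}
\end{lemma}

\noindent\textbf{Completing the proofs.} We now deduce the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
\emph{Upper bound.} Let $\alpha\in[1/n,1]$ and $K_\alpha=1+\min\{d,(48\epsilon/\alpha)^p\}$. By Lemma~\ref{lem:cover} and the monotonicity of $\cN$, for $s\in[\alpha,2]$ we have $\log\cN(s,n)\le C(L+\bar p)K_\alpha s^{-2}\log^4(2n)$. Dudley's entropy bound gives
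\begin{align*}
\Rad_n\le C\alpha+\frac C{\sqrt n}\int_\alpha^2\sqrt{\log\cN(s,n)}\,ds\le C\alpha+C\sqrt{\frac{(L+\bar p)K_\alpha}n}\,\log^3(2n).
\end{align*}
The choice $\alpha=1/n$, with $K_\alpha\le2d$, yields the term $\sqrt{d/n}$. The choice $\alpha=\max\{48\rho_n,1/n\}$ yields the term $n^{-1/2}+\rho_n$, because then $K_\alpha\le1+(\epsilon/\rho_n)^p\le1+n\rho_n^2$. If this second $\alpha$ exceeds one, we use $\Rad_n\le2\le96\rho_n$ instead.

\emph{Lower bound.} Suppose that the adversarial margins realize every sign pattern on $N$ labeled points, with absolute value at least $\gamma$. Then
\begin{align}\label{eq:repeat}
\Rad_n\ge\frac\gamma2\min\big\{1,\sqrt{N/n}\big\}.
\end{align}
For $n\le N$ this is immediate. For $n>N$, repeat each point $\lfloor n/N\rfloor$ times, and choose $f$ to match the sign of the sum of the $\xi_i$ in each group. Each sum has expected absolute value at least $\sqrt{\lfloor n/N\rfloor/2}$ by Khintchine's inequality, and the leftover examples contribute zero in expectation.

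The networks $\pm\sigma(x_1)$ at the point $\eb_1$ give $\Rad_n\ge1/(4\sqrt n)$. Let $K=\lfloor\min\{d/2,n\rho_n^2\}\rfloor\le n$. If $K<K_0$, then $\Psi_n\le C/\sqrt n$ and we are done. Otherwise put $\gamma_0=\epsilon K^{-1/p}$, and let $v$ be the largest power of two not exceeding $\min\{d/4,\gamma_0^{-2}\}$. We have $\gamma_0\ge\rho_n$ and $\gamma_0\ge\epsilon/\sqrt d$. Hence $\min\{1,\gamma_0\sqrt d\}\ge\omega$, and so $\gamma_0\sqrt v\ge\omega/3$. Lemma~\ref{lem:shatter} applies with $\gamma_*=c_0\gamma_0$, and \eqref{eq:repeat} gives
\begin{align*}
\Rad_n\ge\frac{c_0}2\min\bigg\{\rho_n,\ \frac\omega3\sqrt{\frac K{n\log^{C_0}K}}\bigg\}.
\end{align*}
Since $K\ge\min\{d,n\rho_n^2\}/4$, this and $\Rad_n\ge1/(4\sqrt n)$ prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
(a) We use the classical double sample argument, as in \citet{bartlett98}. Let $\eta\ge8/n$ and draw a second independent sample of size $n$. By Chebyshev's inequality, a fixed network with adversarial risk above $\eta$ has $\tilde f\le0$ on at least $\eta n/2$ new examples with probability at least $1/2$.

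Condition on the $n$ unordered pairs formed by the two samples, and fix a $(\gamma/3)$-cover on these $2n$ points. Suppose that a $\gamma$-robust interpolator has $\tilde f\le0$ on at least $\eta n/2$ new examples. Then some center of the cover has at least $\eta n/2$ coordinates below $\gamma/2$, all of them in the second sample. For a fixed center, this has probability at most $2^{-\eta n/2}$ over the orders within the pairs. Thus some $\gamma$-robust interpolator has adversarial risk above $\eta$ with probability at most $2\,\cN(\gamma/3,2n)\,2^{-\eta n/2}$.

Appendix~\ref{app:cover} proves the bound of Lemma~\ref{lem:cover} for covers of radius $\gamma/3$. Using it with $2n$ points and solving for $\eta$ proves (a).

(b) Take $C'=1/c_0$ and $\gamma'=C'\gamma$. Let $v$ be the largest power of two not exceeding $\gamma'^{-2}$, and let $K=\lfloor\min\{d/2,(\epsilon/\gamma')^p\}\rfloor$. For $C$ large we have $1\le v\le d/4$, $K_0\le K\le D$ and $vK\ge cD$. Lemma~\ref{lem:shatter} applies with $\gamma_*\ge\gamma$ and gives $N\ge cD/\log^{C_0}D\ge2n$ points. Let $\cD$ be uniform on them, with label $1$. Given a sample, let $S$ be the set of points that do not occur in it. The network of Lemma~\ref{lem:shatter} is a $\gamma$-robust interpolator with standard risk $0$ and adversarial risk $|S|/N\ge1/2$.
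\end{proof}

\section{Conclusions and Future Work}

We determined the adversarial Rademacher complexity of norm-bounded ReLU networks, up to logarithmic factors, for small $\ell_p$ perturbations with $2\le p\le\infty$. At margin $\gamma$, the adversary multiplies the sample complexity by about $\min\{d,(\epsilon/\gamma)^p\}$, the number of bits that the network can read from a perturbation.

Our results do not cover $p<2$. The two bounds in Theorem~\ref{thm:rad} differ by a further factor $\epsilon$ when $d<\rho_n^{-2}$, and the constant $\epsilon_0$ is not explicit. It would also be interesting to know whether gradient-based adversarial training can reach networks that generalize as slowly as those constructed here.

\appendix

\section{Comparison with Yin et al.\ (2019), Mustafa et al.\ (2022) and Xiao et al.\ (2024)}\label{app:compare}

\citet{yin19} proved a dimension-dependent lower bound for networks under $\ell_\infty$ perturbations. That dependence comes from measuring the weights in a norm that is not dual to the perturbation norm, and it is present for linear classifiers too. Under $\ell_1$ constraints they removed the polynomial dependence for linear classifiers, and for a relaxation of the two-layer loss. We always use the dual norm, so our lower bound has a different cause.

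The factor $\sqrt d$ of \citet{mustafa22} comes from a net of the perturbation ball, and our term $\sqrt{d/n}$ is obtained in the same way. Theorem~\ref{thm:rad} shows that, for fixed $\epsilon\le\epsilon_0$, this factor is necessary up to logarithms in any width-independent bound for $\cF$ with rate $n^{-1/2}$. It also gives a polynomially better bound when $d$ is polynomially larger than $n\rho_n^2$.

The bound of \citet{xiao24} has rate $n^{-1/2}$, and its explicit dependence on the size is logarithmic. However, its complexity measure adds up the magnitudes of the weights over a whole layer, and at a fixed path norm this measure can grow polynomially with the size. It therefore gives no size-independent bound for $\cF$, and it is consistent with our lower bound.

\section{Proof of Key Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:shift}}

By \eqref{eq:lip}, $|f(\xb+\ub)-f(\xb+\ub')|\le\max_{\btheta\in\Theta_f}\btheta^\top(\ub-\ub')$. For $\ub\in\cA$, the minimax theorem gives
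\begin{align*}
\min_{\ub'\in\cA'}\max_{\btheta\in\Theta_f}\btheta^\top(\ub-\ub')=\max_{\btheta\in\Theta_f}\big(\btheta^\top\ub-s_{\cA'}(\btheta)\big)\le\max_{\btheta\in\Theta_f}\big(s_\cA(\btheta)-s_{\cA'}(\btheta)\big).
\end{align*}
So every value of $f$ on $\xb+\cA$ is within the stated bound of a value on $\xb+\cA'$. The same holds with the two sets exchanged. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}

We use stable random variables, as in the embeddings of $\ell_q$ into $\ell_1$ of \citet{johnson82} and \citet{pisier83}. Since $1<q\le2$, there is a symmetric $q$-stable variable $\zeta$ with $\EE|\zeta|=1$. If $\bzeta\in\RR^d$ has independent entries with this law, then $\btheta^\top\bzeta$ has the law of $\|\btheta\|_q\zeta$. Take independent copies $\bzeta_1,\dots,\bzeta_k$ of $\bzeta$, and let $U$ have columns $\bzeta_i/k$. Then $\EE\|U^\top\btheta\|_1=\|\btheta\|_q$, and so $\EE\sum_ja_j\|U^\top\wb_j\|_1\le1$.

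By symmetrization and Theorem~\ref{thm:contraction},
\begin{align*}
\EE\max_{\btheta\in\Theta_f}\big|\|U^\top\btheta\|_1-\|\btheta\|_q\big|
\le\frac4k\,\EE\max_{\btheta\in\Theta_f}\Big|\btheta^\top\sum_{i=1}^k\xi_i\bzeta_i\Big|
=\frac4k\sum_ja_j\,\EE\Big|\wb_j^\top\sum_{i=1}^k\xi_i\bzeta_i\Big|.
\end{align*}
The vector $\sum_i\xi_i\bzeta_i$ has the law of $k^{1/q}\bzeta$. Hence the right side equals $4k^{-1/p}\sum_ja_j\|\wb_j\|_q\le4k^{-1/p}$. By Markov's inequality, there is a $U$ for which both quantities are at most three times these bounds on their expectations. The set $\cA'=\epsilon U[-1,1]^k$ has $s_{\cA'}(\btheta)=\epsilon\|U^\top\btheta\|_1$, and Lemma~\ref{lem:shift} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:standard}}

We follow the argument of \citet{golowich18}. Let $\cH_1$ consist of the linear functions with $\|\wb\|_q+\|\wb'\|_1\le1$, and let $\cH_{l+1}$ be the convex hull of $\{\pm\sigma\circ h:h\in\cH_l\}$. By induction and the positive homogeneity of $\sigma$, each pre-activation in layer $l$ equals its own path norm times an element of $\cH_l$. Hence $\cG_k\subseteq\bigcup_{l\le L}\cH_l$.

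Let $Z_l=\sup_{h\in\cH_l}\sum_i\xi_ih(\xb_i,\tb_i)$ and $\lambda>0$. By the symmetry of the signs and Theorem~\ref{thm:contraction},
\begin{align*}
\EE e^{\lambda Z_{l+1}}\le2\,\EE\exp\Big(\lambda\sup_{h\in\cH_l}\sum_i\xi_i\sigma(h(\xb_i,\tb_i))\Big)\le2\,\EE e^{\lambda Z_l}.
\end{align*}
Changing one sign changes $Z_1$ by at most $2$, so the bounded differences inequality gives $\EE e^{\lambda Z_1}\le e^{\lambda\EE Z_1+\lambda^2m/2}$. Summing over $l$ and applying Jensen's inequality,
\begin{align*}
\EE\max_{l\le L}Z_l\le\EE Z_1+\frac{L\log2}\lambda+\frac{\lambda m}2.
\end{align*}
Take $\lambda=\sqrt{L/m}$. It remains to bound the mean of $Z_1=\max\{\|\sum_i\xi_i\xb_i\|_p,\|\sum_i\xi_i\tb_i\|_\infty\}$. The second term has mean at most $\sqrt{2m\log(2k)}$. For the first, note that $\|\cdot\|_p\le\|\cdot\|_{\bar p}\le e\|\cdot\|_p$ on $\RR^d$. The inequalities of Khintchine and Minkowski give $\EE\|\sum_i\xi_i\xb_i\|_{\bar p}\le\sqrt{\bar p}\,(\sum_i\|\xb_i\|_{\bar p}^2)^{1/2}\le e\sqrt{\bar pm}$. \qed

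\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

We prove the stated bound for the larger quantity $\log\cN(\gamma/3,n)$. Write $\Lambda=\log(2n/\gamma)$. It suffices to show that
\begin{align}\label{eq:target}
\log\cN(\gamma/3,n)\le C(L+\bar p)\,\gamma^{-2}k\,\Lambda^4
\end{align}
in three cases: (i) $p<\infty$ and $k=\lceil(48\epsilon/\gamma)^p\rceil$; (ii) $k=d$; (iii) $\epsilon\le\gamma/48$ and $k=1$. Since $|\tilde f|\le2$, we always have $\log\cN(\gamma/3,n)\le n\log(7/\gamma)$. So we may assume $k\le n$.

(i) Let $T\subset[-1,1]^k$ be a $(\gamma/72)$-net in the $\ell_\infty$ norm, with $|T|\le(73/\gamma)^k$. For $f\in\cF$, take $U$ from Lemma~\ref{lem:cube} and put $F(\xb,\tb)=f(\xb+\epsilon U\tb)$. This is a network with first-layer rows $(\wb_j,\epsilon U^\top\wb_j)$, so $F\in4\cG_k$. By \eqref{eq:lip}, $F$ is $3$-Lipschitz in $\tb$ for the $\ell_\infty$ norm. Therefore
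\begin{align*}
\Big|\tilde f(\xb_i,y_i)-\min_{\tb\in T}y_iF(\xb_i,\tb)\Big|\le\frac\gamma4+\frac\gamma{24}.
\end{align*}
It follows that a $(\gamma/96)$-cover of $\cG_k$ on the $m=n|T|$ points $(\xb_i,\tb)$ yields a $(\gamma/3)$-cover of the adversarial margins. The functions in $\cG_k$ are bounded by one on these points. By Lemma~\ref{lem:standard}, we may apply Lemma~\ref{lem:rv} with $A^2\le C(L+\bar p)\Lambda$. Here $\log m\le Ck\Lambda$, and $J\le C\Lambda$ because $k\le n$. This gives \eqref{eq:target}.

(ii) Let $T$ be a $(\gamma/6)$-net of the perturbation ball in the $\ell_p$ norm, with $|T|\le(13/\gamma)^d$. Then $\tilde f(\xb_i,y_i)$ is within $\gamma/6$ of $2\min_{\ub\in T}y_if((\xb_i+\ub)/2)$. The points $(\xb_i+\ub)/2$ lie in the unit ball, and $\cF\subseteq\cG_1$ when the extra input is ignored. So a $(\gamma/12)$-cover of $\cF$ on these points suffices, and the computation in (i) applies.

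(iii) Argue as in (ii) with $T=\{\mathbf 0\}$. \qed

\subsection{Proof of Lemma~\ref{lem:shatter}}

We arrange the points in a $v\times k$ table. Linear units memorize an encoding of each row of $S$, and the perturbation is asked to prove that the current entry lies in $S$. This product structure is that of the Merlin--Arthur protocols for the index problem \citep{aaronson06,chakrabarti09}. Encoding Boolean constraints by ReLU units is familiar from hardness results for verification \citep{katz17}.

\medskip\noindent\textbf{Step 1: the tests.} Let $k=\lceil K/\log^{C_0}K\rceil$, and let $E:\{0,1\}^k\to\{\pm1\}^m$ be the code of Theorem~\ref{thm:code}, with relative distance $\beta$. Let $\Phi$ be a circuit on $2m$ bits that accepts exactly the strings $(E(\rb),E(\rb'))$ with $r_b=r'_b=1$ for some $b\in[k]$. It can be taken of size $O(k)$: it reads the two messages, encodes them again and compares.

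Apply Theorem~\ref{thm:pcp} to $\Phi$ with $\alpha=\beta/4$, and write the rejection fraction as $3\kappa$. Append to the proof string one bit that no test reads, give it the index $0$, and let $m'$ be the resulting length. If $C_0$ and $K_0$ are large enough, then $m+m'\le K$. Choose $\epsilon_0\le1/6$ with
\begin{align}\label{eq:eps0}
9\epsilon_0^2\le\min\{\beta/2,\ \kappa/(Q+1)\}.
\end{align}

\noindent\textbf{Step 2: the points and the linear forms.} Write $\xb=(x^0,\xb^1,\xb^2,\xb^3)\in\RR\times\RR^v\times\RR^m\times\RR^{m'}$. Any remaining coordinates are zero at our points and are ignored by the network. Let $H$ be a $v\times v$ Hadamard matrix with rows $\hb_a^\top$, and let $\eb_b\in\{0,1\}^k$ be the $b$-th unit vector. The $N=vk$ points are
\begin{align*}
\xb_{ab}=\tfrac13\big(1,\ v^{-1/p}\hb_a,\ m^{-1/p}E(\eb_b),\ \mathbf 0\big),\qquad a\in[v],\ b\in[k].
\end{align*}
They lie in the unit $\ell_p$ ball. For $\zb\in\{\pm1\}^v$ and $i\in[v]$, define the linear forms
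\begin{align*}
t_0(\xb)&=3x^0, & M_{\zb,i}(\xb)&=3v^{1/p-1}\sum_{a=1}^vz_aH_{ai}\,\hb_a^\top\xb^1,\\
B_j(\xb)&=3m^{1/p}x^2_j, & \Pi_j(\xb)&=(m')^{1/p}x^3_j/\epsilon.
\end{align*}
At $\xb_{ab}$ their values are $1$, $z_aH_{ai}$, $E(\eb_b)_j$ and $0$, respectively. Thus $M_{\zb,i}$ memorizes the labels $z_aH_{ai}$ by adding up signed orthogonal examples with equal weights. Its weight vector has $\ell_2$ norm $3v^{1/p}$, and hence $\ell_q$ norm at most $v^{1/q-1/2}\cdot3v^{1/p}=3\sqrt v$. So all these forms have weight vectors of $\ell_q$ norm at most $3\Gamma$, where
\begin{align*}
\Gamma=\max\{\sqrt v,\ K^{1/p}/\epsilon\}.
\end{align*}
Let $\|\ub\|_p\le\epsilon$. Since $H/\sqrt v$ is orthogonal and $p\ge2$, for every $\zb$ we have
\begin{align}\label{eq:noise}
\frac1v\sum_{i=1}^vM_{\zb,i}(\ub)^2=9v^{2/p-1}\|\ub^1\|_2^2\le9\epsilon^2,\qquad
\frac1m\sum_{j=1}^mB_j(\ub)^2=9m^{2/p-1}\|\ub^2\|_2^2\le9\epsilon^2.
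\end{align}
Hence, for each fixed $\zb$, adding $\ub$ to $\xb_{ab}$ changes the sign of at most a fraction $9\epsilon^2$ of the forms $M_{\zb,i}$. The same holds for the forms $B_j$. Also $t_0(\xb_{ab}+\ub)\ge1/2$.

\medskip\noindent\textbf{Step 3: the network.} For a test on $s$ signs with rejecting set $R\subseteq\{\pm1\}^s$, define
\begin{align*}
P(t_0,\tb)=\sum_{\bm\nu\in R}\sigma\big(\bm\nu^\top\tb-(s-1)t_0\big)+\sum_{j=1}^s\big||t_j|-t_0\big|,\qquad t_0>0,\ \tb\in\RR^s.
\end{align*}
This function is nonnegative and has two further properties.
\begin{itemize}
\item[(P1)] $P(1,\tb)=0$ if $\tb\in\{\pm1\}^s\setminus R$, because then $\bm\nu^\top\tb\le s-2$ for every $\bm\nu\in R$.
\item[(P2)] $P(t_0,\tb)\ge t_0$ if some $t_j=0$ or if $\sign(\tb)\in R$. The first case is clear. In the second, the term $\bm\nu=\sign(\tb)$ gives $P\ge\sum_j|t_j|-(s-1)t_0+\sum_j(t_0-|t_j|)=t_0$.
\end{itemize}
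For $t_0>0$ we have $\big||t|-t_0\big|=|t-t_0|+|t+t_0|-|t|-\sigma(t_0)$, and always $|t|=\sigma(t)+\sigma(-t)$. So on this range $P$ is a two-layer ReLU network whose size and coefficients are bounded in terms of $s$.

Fix $S\subseteq[v]\times[k]$. Let $\rb_a\in\{0,1\}^k$ be the indicator of $\{b:(a,b)\in S\}$, and put $\zb^j=(E(\rb_a)_j)_{a\in[v]}$ for $j\in[m]$. For each test $\mathsf T$ of Step~1 and each $i\in[v]$, let $\mathsf T_i$ run $\mathsf T$ with the following substitutions:
\begin{itemize}
\item bit $j$ of the first input block is $\sign(M_{\zb^j,i})\cdot\sign(M_{\mathbf 1,i})$;
\item bit $j$ of the second input block is $\sign(B_j)$;
\item bit $j$ of the proof is $\sign(\Pi_j)$.
\end{itemize}
The test $\mathsf T_i$ also reads $\sign(\Pi_0)$ and ignores it, so it reads the signs of at most $Q+2$ forms. At $\xb_{ab}$, the first substitution returns $E(\rb_a)_jH_{ai}^2=E(\rb_a)_j$.

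Let $\bar P(\xb)$ be the average, over all pairs $(\mathsf T,i)$, of the function $P$ of $\mathsf T_i$, evaluated at $t_0(\xb)$ and at the forms that $\mathsf T_i$ reads. Put
\begin{align*}
F(\xb)=\bar P(\xb)-\kappa\,\sigma(t_0(\xb)).
\end{align*}
Since $Q$ is an absolute constant, $F$ is a two-layer network with path norm at most $C_1\Gamma$, for an absolute constant $C_1\ge1$.

\medskip\noindent\textbf{Step 4: the margins.} At every clean point we have $\Pi_0=0$ and $t_0=1$. By (P2), $F(\xb_{ab})\ge1-\kappa\ge\kappa/2$.

Suppose that $(a,b)\in S$. Then $\Phi$ accepts $(E(\rb_a),E(\eb_b))$, so some proof $\bm\pi\in\{\pm1\}^{m'}$ passes every test. The perturbation $\ub=(0,\mathbf 0,\mathbf 0,\epsilon(m')^{-1/p}\bm\pi)$ has norm $\epsilon$. At $\xb_{ab}+\ub$, we have $t_0=1$, all other forms equal $\pm1$, and every $\mathsf T_i$ accepts. By (P1), $F(\xb_{ab}+\ub)=-\kappa$.

Suppose that $(a,b)\notin S$, and let $\|\ub\|_p\le\epsilon$. Let $\mathbf c$ and $\bm\pi$ be the sign vectors of the forms $B_j$ and $\Pi_j$ at $\xb_{ab}+\ub$. Every string accepted by $\Phi$ differs from $(E(\rb_a),E(\eb_b))$ in at least $\beta m$ positions. By \eqref{eq:eps0} and \eqref{eq:noise}, $\mathbf c$ differs from $E(\eb_b)$ in at most $\beta m/2$ positions. Thus $(E(\rb_a),\mathbf c)$ has relative distance at least $\beta/4$ from every accepted string, and a fraction at least $3\kappa$ of the tests reject it with the proof $\bm\pi$.

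Fix a test $\mathsf T$. By \eqref{eq:noise} and a union bound, the fraction of indices $i$ for which $\mathsf T_i$ reads a form $M_{\zb,i}$ whose sign has changed is at most $9(Q+1)\epsilon^2\le\kappa$. For every other $i$, the test $\mathsf T_i$ gives the answer of $\mathsf T$ on $(E(\rb_a),\mathbf c,\bm\pi)$. So a fraction at least $2\kappa$ of all the tests $\mathsf T_i$ reject. By (P2), $\bar P\ge2\kappa t_0$, and therefore $F(\xb_{ab}+\ub)\ge\kappa t_0\ge\kappa/2$.

The network $f=F/(C_1\Gamma)$ belongs to $\cF$ and has the required margins, with $c_0=\kappa/(2C_1)$. \qed

\section{Auxiliary Lemmas}

\begin{theorem}[{\citealp[Theorem~4.12 and (4.20)]{ledoux91}}]\label{thm:contraction}
Let $V\subset\RR^m$ be bounded, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Then $\EE\sup_{g\in V}|\sum_i\xi_i\varphi(g_i)|\le2\,\EE\sup_{g\in V}|\sum_i\xi_ig_i|$. Moreover, $\EE\,\psi(\sup_{g\in V}\sum_i\xi_i\varphi(g_i))\le\EE\,\psi(\sup_{g\in V}\sum_i\xi_ig_i)$ for every convex increasing $\psi$.
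\end{theorem}

\begin{theorem}[\citealp{spielman96}]\label{thm:code}
There are absolute constants $C,\beta>0$ such that, for every $k$, some binary code with $k$ message bits has length $m\le Ck$, minimum distance at least $\beta m$, and an encoding circuit of size at most $Ck$. By prepending the message, we may assume that it can be read from the codeword.
\end{theorem}

\begin{theorem}[Short proofs of proximity; {\citealp[Section~9]{dinur07}}, building on \citealp{bensasson08}]\label{thm:pcp}
For every $\alpha\in(0,1)$ there are constants $Q$, $C$ and $\kappa'\in(0,1]$ with the following property. Let $\Phi$ be a Boolean circuit of size $s\ge2$, counting its inputs. There is a finite list of tests, each reading at most $Q$ bits of an input string and of a proof string of length at most $Cs\log^Cs$, such that:
\begin{itemize}
\item if $\Phi$ accepts the input, then some proof passes all tests;
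\item if the input has relative Hamming distance at least $\alpha$ from every accepted input, then every proof fails at least a fraction $\kappa'$ of the tests.
\end{itemize}
\end{theorem}

The last lemma is a form of the $L_\infty$ entropy bound of \citet{rudelson06}. We include a proof because the almost linear dependence on $\log m$ determines our exponents.

\begin{lemma}\label{lem:rv}
Let $\cG\subseteq[-1,1]^m$ satisfy $\EE\sup_{g\in\cG}\sum_{i\in I}\xi_ig_i\le A\sqrt{|I|}$ for all $I\subseteq[m]$. Let $s\in(0,1]$, $J=\lceil\log_2\log_2(4m)\rceil$ and $\tau=s/(2J+2)$. Then $\cG$ has an $s$-cover $V$ in the $\ell_\infty$ norm with $\log|V|\le8A^2\tau^{-2}\log(1+3m/\tau)$.
\end{lemma}

\begin{proof}
It suffices to bound the size of any nonempty $V\subseteq\cG$ whose elements are more than $s$ apart. Put $\hat g_i=\lfloor g_i/\tau\rfloor$. Say that $V$ shatters a pair $(I,\ell)$, with $I\subseteq[m]$ and $\ell\in\mathbb Z^I$, if for every $\xi\in\{\pm1\}^I$ some $g\in V$ has $\xi_i(\hat g_i-\ell_i)\ge1$ for all $i\in I$. Let $\Sigma(V)$ count the shattered pairs, including the empty one. A shattered pair has $|I|\tau/2\le A\sqrt{|I|}$, and each $\ell_i$ has at most $3/\tau$ possible values. So $\Sigma(V)\le(1+3m/\tau)^{4A^2/\tau^2}$, and it remains to prove $\Sigma(V)\ge\sqrt{|V|}$.

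We use induction on $|V|$, the case $|V|=1$ being clear. Let $|V|\ge2$, draw $g$ uniformly from $V$, and let $\mu_i$ be an integer median of $\hat g_i$. After rounding, any two elements of $V$ differ by more than $2J$ in some coordinate. So at most one element has $|\hat g_i-\mu_i|\le J$ for all $i$. Hence, for some $i$, one of the events $\pm(\hat g_i-\mu_i)\ge J+1$ has probability at least $1/(4m)$. By symmetry we take the plus sign.

Let $p_j=\PP[\hat g_i\ge\mu_i+j+1]$, so that $p_0\le1/2$ and $p_J\ge1/(4m)$. If $p_{j+1}<p_j^2$ held for all $j<J$, we would get $p_J<2^{-2^J}\le1/(4m)$. So $p_{j+1}\ge p_j^2$ for some $j<J$. Put $\ell_*=\mu_i+j+1$ and $V_\pm=\{g\in V:\pm(\hat g_i-\ell_*)\ge1\}$. These sets are disjoint and nonempty, and
\begin{align*}
\sqrt{|V_-|}+\sqrt{|V_+|}=\big(\sqrt{1-p_j}+\sqrt{p_{j+1}}\big)\sqrt{|V|}\ge\sqrt{|V|}.
\end{align*}
Every pair shattered by $V_-$ or $V_+$ is shattered by $V$. A pair shattered by both cannot contain the coordinate $i$. Adding $i$ to it, with level $\ell_*$, gives a pair that is shattered by $V$ and by neither subset. Therefore $\Sigma(V)\ge\Sigma(V_-)+\Sigma(V_+)$, which completes the induction.
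\end{proof}

\end{document}
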